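# On the Optimal Complexity of Nonsmooth Convex Min-Min Problems with Small Dimension of One Group of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a nonsmooth jointly convex function $F(x,y)$, where $x$ has small dimension $d$, $y$ has arbitrary dimension, and $F$ is $M$-Lipschitz in $y$ on a set of radius $R$. Subgradients in $x$ and in $y$ are counted separately. We propose a randomized combination of the center of gravity method and dual averaging. It finds an $\varepsilon$-solution with $O(M^2R^2/\varepsilon^2+d\log(1/\varepsilon))$ subgradients in $y$ and only $\widetilde O(d+\sqrt d\,MR/\varepsilon)$ subgradients in $x$. The case when subgradients in $x$ are unavailable is treated separately. We prove matching lower bounds for all randomized methods, including those that use exact function values. For $d\le M^2R^2/\varepsilon^2$ this determines, up to logarithms, all attainable pairs of oracle budgets that do not depend on the dimension of $y$. In particular, without smoothness the complexities of the two groups cannot in general be separated.

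## 1. Introduction

A recurring theme in recent work on convex optimization is the separation of oracle complexities. When a problem has two parts, one would like to call the oracle of each part only as often as that part alone would require. This has been achieved for sums of two functions [1, 2] and for smooth strongly convex functions of two groups of variables [3]. The latter is a case of the min-min problem

$$\min_{x\in Q_x}\ \min_{y\in Q_y}F(x,y),\qquad Q_x\subset\mathbb R^d,\quad Q_y\subset\mathbb R^n, \tag{1}$$

where $F$ is jointly convex.

Gladin, Alkousa and Gasnikov [4] considered (1) for $d\ll n$, with $F$ being $L$-smooth and $\mu$-strongly convex in $y$. They apply Vaidya's method to $f(x)=\min_yF(x,y)$ and use $\widetilde O(d)$ subgradients in $x$ and $\widetilde O(d\sqrt{L/\mu})$ gradients in $y$. Here $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide logarithmic factors. Related schemes with mixed oracles appear in [5]. For saddle-point problems, Fomin and Gasnikov [6] recently reduced the cost of the inner solves.

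The scheme of [4] rests on smoothness in $y$: one subgradient in $x$, taken at an accurate inner solution, is an approximate subgradient of $f$. Without smoothness this is false. For $F(x,y)=|x-y|$ on $[-1,1]^2$ we have $f\equiv0$, while the derivative in $x$ equals $\pm1$ at every $y\ne x$.

Let $K=M^2R^2/\varepsilon^2$ be the complexity of the nonsmooth inner problem. One can repair the nested scheme by averaging subgradients in $x$ along the inner run, as in the theory of accuracy certificates [7]. This costs $\widetilde O(dK)$ calls of each oracle. The subgradient method and its randomized block versions [8] also call each oracle of order $\varepsilon^{-2}$ times, and they depend polynomially on a Lipschitz constant in $x$. Taken alone, the two groups would need $\widetilde O(d)$ and $O(K)$ calls [9].

In this paper we find the true complexity. Let $N_x$ and $N_y$ be the numbers of calls of the two oracles, and let $d\le K$. Our first approach attains

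$$N_x=\widetilde O\big(\sqrt{dK}\big)=\widetilde O\big(\sqrt d\,MR/\varepsilon\big),\qquad N_y=\widetilde O(K),$$

see Theorem 1. The second uses no subgradients in $x$ and has $N_y=\widetilde O(K+d^{3/2}\sqrt K)$, see Theorem 2. Theorem 3 shows that nothing better is possible. Up to logarithms, budgets independent of $n$ are attainable **if and only if**

$$N_y\gtrsim K\qquad\text{and}\qquad d\,N_x+N_y\gtrsim d^{3/2}\sqrt K. \tag{2}$$

The closest earlier lower bound is that of Kerger [10], who showed that deterministic methods using only exact values need a nearly quadratic number of queries in the dimension. Like that work, we use a max-affine function whose rows keep a product structure after each answer. Our argument covers randomized methods, two oracles and unequal dimensions. Lower bounds for value and mixed oracles on quadratic problems are given in [11].

Section 2 collects the tools. Section 3 states the problem, the two approaches and the lower bounds, and Section 4 gives an example. All proofs are in the Appendix.

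## 2. Tools Used

### 2.1. The center of gravity method

This method [9] queries the mean of a distribution that localizes the solution. We use log-concave distributions. A linear function of a log-concave random vector is again log-concave.

**Fact 1** ([12, Section 5]). *A log-concave real random variable $Y$ with mean $0$ and standard deviation $s>0$ has density at most $1/s$. It satisfies $\mathbb P(Y\ge0)\ge1/e$ and $\mathbb P(|Y|>ts)\le e^{1-t}$.*

In particular, $\mathbb P(Y\ge s/6)\ge 1/e-1/6>1/5$.

**Fact 2** (Prékopa–Leindler inequality, see [13]). *Let $f_0,f_1,f_2\ge0$ be integrable on $\mathbb R^d$, with $f_0\big(\frac{x+x'}2\big)^2\ge f_1(x)f_2(x')$ for all $x,x'$. Then $(\int f_0)^2\ge\int f_1\int f_2$.*

### 2.2. Dual averaging

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. A prox-function is a continuous function $\omega\ge0$ on $Q_y$ that is $1$-strongly convex in this norm. Dual averaging [14] minimizes a multiple of $\omega$ plus the accumulated linear models. Our method minimizes such a model over $y$ and integrates it over $x$.

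### 2.3. Random queries

An expensive observation can be requested with a small probability and then reweighted, as in label efficient prediction [15]. We combine this device with a control variate obtained by linear regression.

## 3. Problem Statement and Results

Consider (1) with $Q_x,Q_y$ nonempty, compact and convex, $Q_x$ having nonempty interior, and $F$ continuous and convex on $Q=Q_x\times Q_y$. Write $z=(x,y)$. Let $(x_*,y_*)$ be a minimizer and $F_*$ the minimum. An $\varepsilon$-solution is a point $z\in Q$ with $F(z)\le F_*+\varepsilon$.

**Definition 1.** Fix a Borel selection $(g_x(z),g_y(z))$ of subgradients of $F$ on $Q$. The *$x$-oracle* returns $F(z)$ and $g_x(z)$. The *$y$-oracle* returns $F(z)$ and $g_y(z)$. A randomized method *solves the problem with budgets $(N_x,N_y)$* if it never exceeds these numbers of calls and returns an $\varepsilon$-solution with probability at least $0.95$.

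We assume that, for known positive $M,R,V$,

$$\|g_y(z)\|_*\le M,\qquad \omega(y_*)\le R^2/2,\qquad F(x,y)-F(x',y)\le V \tag{3}$$

for all $x,x'\in Q_x$ and $y\in Q_y$. For $0<\varepsilon\le V$ put

$$K=M^2R^2/\varepsilon^2,\qquad D=d\ln(4V/\varepsilon).$$

Fix $\sigma>0$. A *model* is a function $U$ on $Q$ equal to $\omega(y)/\sigma^2$ plus a continuous convex function of $(x,y)$. With a model we associate

$$Y(x)=\arg\min_{y\in Q_y}U(x,y),\qquad W(x)=U(x,Y(x)),\qquad Z=\int_{Q_x}e^{-W(x)}dx,$$

and a random vector $X$ with density $e^{-W}/Z$ on $Q_x$. Expectation over $X$ is written $\mathbb E_X$. The *center* of the model is $(\mathbb E_XX,\ \mathbb E_XY(X))\in Q$.

**Statement 1.** *The function $W$ is convex, and for all $p\in\mathbb R^n$ and $x\in Q_x$,*

$$\min_{y\in Q_y}\{U(x,y)+\langle p,y-Y(x)\rangle\}\ge W(x)-\sigma^2\|p\|_*^2/2, \tag{4}$$

$$\mathbb E_X\exp\langle p,\,Y(X)-\mathbb E_XY(X)\rangle\le\exp(\sigma^2\|p\|_*^2). \tag{5}$$

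Let $\theta\in(0,1)$ be the absolute constant from Statement 2 below, and set

$$\sigma=\max\Big\{\frac R{\sqrt D},\frac\varepsilon M\Big\},\qquad \beta=\frac\theta{\sigma M},\qquad \rho=\frac{\beta\varepsilon}{16},\qquad N=\Big\lceil\frac{40D}{\rho^2}\Big\rceil. \tag{6}$$

Note that $\beta\varepsilon\le\theta$, so $\rho\le1/16$.

> **Algorithm 1.** Set $U_0=\omega(y)/\sigma^2$. For $t=0,\dots,N-1$, let $X$ and $Y$ correspond to $U_t$, and do the following.
>
> 1. Call the $y$-oracle at the center $z_t=(x_t,y_t)$ of $U_t$. Put $a=g_y(z_t)$.
> 2. Compute $v=\operatorname{Cov}(X)^{-1}\operatorname{Cov}(X,\langle a,Y(X)\rangle)$ and put
> $$r(x,y)=\beta\big(\langle a,y-y_t\rangle-\langle v,x-x_t\rangle\big).$$
> 3. With probability $1-\rho$, make an *ordinary step*: $U_{t+1}=U_t+\frac\rho{1-\rho}\,r$.
> 4. Otherwise call the $x$-oracle at $z_t$, and put $b=g_x(z_t)$,
> $$h(x,y)=\beta\big(\langle b,x-x_t\rangle+\langle a,y-y_t\rangle\big),\qquad s=\beta\sqrt{\operatorname{Var}\langle b+v,X\rangle}.$$
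>    - If $s\le\sqrt\theta$, make a *light step*: $U_{t+1}=U_t-r+\max\{h/2,\,3h/2\}$.
>    - If $s>\sqrt\theta$, make a *heavy step*: $U_{t+1}=U_t-r+\max\{0,h\}$.
>
> Stop early if more than $40\rho N$ calls of the $x$-oracle would be needed. Return the queried point with the least value of $F$.

Every $U_t$ is a model. The key property of the algorithm concerns the corresponding integrals $Z_t$.

**Statement 2.** *There is an absolute constant $\theta\in(0,1)$ with the following property. For any model $U_t$, any $a$ with $\|a\|_*\le M$ and any $b\in\mathbb R^d$,*

$$\ln\frac{Z_{t+1}}{Z_t}\le\begin{cases}\rho^2&\text{after an ordinary step},\\ 0&\text{after a light step},\\ -\theta&\text{after a heavy step}.\end{cases}$$

Informally, the terms with $r$ cancel in expectation, and they let $y$ move between calls of the $x$-oracle. A heavy step acts as a cutting plane. A light step adds $h-r+|h|/2$, where $h-r$ is a noisy linear function of $x$ alone. The choice of $v$ ensures that the penalty $|h|/2$ pays for all of this noise. Near the solution $h$ is negative, so there the penalty costs only half of the progress.

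**Approach 1 (main case).** Problem (1) is solved by Algorithm 1.

**Theorem 1.** *Under assumptions (3), Approach 1 solves problem (1) with budgets*

$$N_x=O\big(D+\sqrt{DK}\big),\qquad N_y=O(D+K).$$

**Remark 1.** As for the center of gravity method, we count only oracle calls. Computing the center and the vector $v$ involves only the known model.

### 3.1. The case without subgradients in $x$

**Approach 2 (values in $x$).** Run Algorithm 1, taking $a$ at a point obtained from $z_t$ by a small random shift of $x_t$. Replace $b$ by $d$ finite differences at that point.

Recovering subgradients from values at a randomly shifted point is a known device [16]. The shift and the difference step are specified in the Appendix.

**Theorem 2.** *Under assumptions (3), Approach 2 solves problem (1) with budgets*

$$N_x=0,\qquad N_y=O\big(K+dD+d\sqrt{DK}\big).$$

### 3.2. Lower bounds

Let $B$ be a $k\times m$ matrix with independent standard Gaussian entries, with rows $b_1,\dots,b_k$ and mean row $\bar b$. For $u\in\mathbb R^m$ and $w\in\mathbb R^k$ define

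$$H_B(u,w)=\max_{i\le k}\{\langle b_i,u\rangle+w_i\}-\frac1k\sum_{i=1}^kw_i. \tag{7}$$

Then $H_B(u,w)\ge\langle\bar b,u\rangle$, with equality at $w=-Bu$. Thus the outer problem depends on the mean of all rows, while one subgradient shows a single row.

A *partial query* at $(u,w)$ returns $H_B(u,w)$ and the least maximizing index $i$. A *full query* also returns $b_i$.

**Statement 3.** *Suppose a randomized method makes at most $T$ queries, at most $T'$ of them full, and outputs $\hat u$ with $\|\hat u\|_2\le1$. Suppose that, with probability at least $0.9$ over $B$ and the method,*

$$\langle\bar b,\hat u\rangle\le-\|\bar b\|_2+\tfrac1{20}\sqrt{m/k}. \tag{8}$$

*Then $mT'+T\ln(2k)\ge mk/324$.*

**Theorem 3.** *Let $c=400^{-2}$, $n\ge2$ and $K\ge\max\{d,c^{-2}\}$. Consider the problems (1) in which $Q_x,Q_y$ lie in Euclidean balls of radius $R$ about the origin and $\|g_x\|_2,\|g_y\|_2\le M$. If a randomized method solves all of them with budgets $(N_x,N_y)$, then*

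$$dN_x+(N_x+N_y)\ln(2k_1)\ge\frac{dk_1}{324},\qquad k_1=\min\{n,\lfloor c\sqrt{dK}\rfloor\}, \tag{9}$$

$$mN_y+(N_x+N_y)\ln(2k_2)\ge\frac{mk_2}{324},\qquad m=\lfloor n/2\rfloor,\quad k_2=\min\{m,\lfloor cK\rfloor\}. \tag{10}$$

These problems satisfy (3) with $\omega=\frac12\|y\|_2^2$ and $V=2MR$. So a Lipschitz condition in $x$ with the same constant does not make the problem easier.

**Corollary 1.** *In the Euclidean case, let $K\ge\max\{d,c^{-2}\}$ and $V\ge2MR$. Up to logarithmic factors, the budgets $(N_x,N_y)$ suffice for all $n$ if and only if (2) holds. If the two calls have prices $c_x$ and $c_y$, the optimal total cost is*

$$\widetilde\Theta\Big(c_y\,\frac{M^2R^2}{\varepsilon^2}+\min\{c_x,\,d\,c_y\}\,\frac{\sqrt d\,MR}{\varepsilon}\Big).$$

In particular, the separated budgets $(\widetilde O(d),\widetilde O(K))$ are unattainable when $K=d^\alpha$ with $1<\alpha<3$.

**Remark 2.** At high accuracy, $d\le n\le c\sqrt{dK}$, inequality (9) says that $N_x=\widetilde\Omega(n)$ or $N_y=\widetilde\Omega(dn)$. A cutting plane method in all variables makes $\widetilde O(n)$ calls of each oracle. Hence any polynomial saving in calls for the small group multiplies the number of calls for the large group by $d$, up to logarithms.

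### 3.3. A regularizer in $y$

In the motivating example of [4], only the group $y$ is regularized. The nonsmooth version of that setting is covered by restarts.

**Corollary 2.** *In the Euclidean case, let $F(x,y)-\frac\mu2\|y\|_2^2$ be convex, and keep the first and third assumptions in (3). Then Theorems 1 and 2 hold, up to logarithmic factors, with $K=M^2/(8\mu\varepsilon)$. If this $K$ is at least $\max\{d,c^{-2}\}$ and $V\ge M\sqrt{2\varepsilon/\mu}$, then (9) and (10) also hold for this class.*

## 4. Example

Consider the minimax model

$$F(x,y)=\max_i\{\varphi_i(x)+\langle a_i,y\rangle\},\qquad\|a_i\|_*\le M,$$

where the convex functions $\varphi_i$ are computed by simulation. Once $F$ has been evaluated, a subgradient in $y$ is known: it is the active vector $a_i$. A subgradient in $x$ requires differentiating the simulation. The functions (7) have this form, with linear $\varphi_i$.

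The table compares the guarantees in the Euclidean case, up to logarithms. The last column is for $\varepsilon=MR/d$.

| Method | $N_x$ | $N_y$ | $(N_x,N_y)$ for $K=d^2$ |
|---|---|---|---|
| Nested scheme with averaging | $dK$ | $dK$ | $(d^3,\,d^3)$ |
| Subgradient method (same $M,R$ in $x$) | $K$ | $K$ | $(d^2,\,d^2)$ |
| Approach 1 | $\sqrt{dK}$ | $K$ | $(d^{3/2},\,d^2)$ |
| Approach 2 | $0$ | $K+d^{3/2}\sqrt K$ | $(0,\,d^{5/2})$ |

If $Q_y$ is the simplex and $\|a_i\|_\infty\le M$, Theorems 1 and 2 apply with the entropy prox-function and $R^2=2\ln n$.

## 5. Conclusion

We have determined, up to logarithms, the oracle complexity of the nonsmooth problem (1) when $d\le K$ and the dimension of $y$ is unrestricted. The group $y$ needs $\widetilde\Theta(M^2R^2/\varepsilon^2)$ subgradients, as it would alone. The group $x$ needs $\widetilde\Theta(\sqrt d\,MR/\varepsilon)$ subgradients, each obtained either from its oracle or from $d$ function values. Under smoothness and strong convexity in $y$, the corresponding number is $\widetilde O(d)$ [4].

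Two ranges are not settled here: intermediate dimensions $\sqrt{dK}\ll n\ll K$, and budgets $N_y\ll d$ when $K\ll d$. We have also not studied the arithmetic cost of Algorithm 1. A version based on volumetric centers would be of practical interest.

## Appendix

**Proof of Statement 1.** Partial minimization preserves convexity, so $W$ is convex. Strong convexity gives $U(x,y)\ge W(x)+\|y-Y(x)\|^2/(2\sigma^2)$, which implies (4).

For (5) we follow Maurey's argument [17]. Put $S(x)=\langle p,Y(x)-\mathbb E_XY(X)\rangle$. Take $x,x'\in Q_x$ and let $\delta=\|Y(x)-Y(x')\|$. Evaluating $U$ at the midpoint of $(x,Y(x))$ and $(x',Y(x'))$ gives

$$2W\Big(\frac{x+x'}2\Big)\le W(x)+W(x')-\frac{\delta^2}{4\sigma^2}.$$

Moreover, $\delta^2/(4\sigma^2)\ge\|p\|_*\delta-\sigma^2\|p\|_*^2\ge S(x)-S(x')-\sigma^2\|p\|_*^2$. Therefore Fact 2 applies to

$$f_0=e^{-W},\qquad f_1=e^{-W+S},\qquad f_2=e^{-W-S-\sigma^2\|p\|_*^2},$$

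all extended by zero outside $Q_x$. It yields $\mathbb E_Xe^{S}\cdot\mathbb E_Xe^{-S}\le e^{\sigma^2\|p\|_*^2}$. By Jensen's inequality, $\mathbb E_Xe^{-S}\ge1$. ∎

**Proof of Statement 2.** All expectations in this proof are over $X$, and all constants in $O(\cdot)$ are absolute. We use the Orlicz norm $\|A\|_{\psi_1}=\inf\{\lambda>0:\mathbb Ee^{|A|/\lambda}\le2\}$. It satisfies $\|A\|_{L^4}=O(\|A\|_{\psi_1})$. When $\|A\|_{\psi_1}\le1/4$, the inequality $e^{|A|}-1\le|A|e^{|A|}$ and the Cauchy–Schwarz inequality give

$$\|e^{|A|}-1\|_{L^2}=O(\|A\|_{\psi_1}). \tag{11}$$

We also use $e^{-u}\le1-u+\frac12u^2e^{|u|}$.

*The residual.* Let $S=\beta\langle a,Y(X)-y_t\rangle$ and $P=\beta\langle v,X-x_t\rangle$. Since $\sigma\beta\|a\|_*\le\theta$, inequality (5) gives $\mathbb Ee^{\lambda S}\le e^{\lambda^2\theta^2}$ for all real $\lambda$. Hence $\mathbb ES^2\le2\theta^2$ and $\|S\|_{\psi_1}=O(\theta)$.

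By the choice of $v$, the variable $P$ is the orthogonal projection of $S$ onto the centered linear functions of $X$. So $\mathbb EP^2\le2\theta^2$. As $X$ is log-concave, Fact 1 gives $\|P\|_{\psi_1}=O(\theta)$. Thus $\xi=r(X,Y(X))=S-P$ satisfies

$$\mathbb E\xi=0,\qquad\mathbb E[\xi\,(X-x_t)]=0,\qquad\|\xi\|_{\psi_1}=O(\theta). \tag{12}$$

*Ordinary step.* Let $\lambda=\rho/(1-\rho)\le2\rho\le1$. By (4), $W_{t+1}-W_t\ge\lambda\xi-\lambda^2\theta^2/2$. Therefore

$$\frac{Z_{t+1}}{Z_t}\le e^{\lambda^2\theta^2/2}\Big(1+\frac{\lambda^2}2\mathbb E\big[\xi^2e^{|\xi|}\big]\Big)\le e^{O(\rho^2\theta^2)}\le e^{\rho^2}$$

for small $\theta$.

*A common bound for the other two steps.* The function $\ell=h-r=\beta\langle b+v,x-x_t\rangle$ depends on $x$ only. As a function of $X$ it is log-concave, with mean $0$ and standard deviation $s$. Hence $\|\ell\|_{\psi_1}=O(s)$, and $\mathbb E[\ell\xi]=0$ by (12).

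The function added to $U_t$ is at least $-r+(1+w)h=\ell+wh$. This holds for every $w\in[-\frac12,\frac12]$ in a light step and for every $w\in[-1,0]$ in a heavy step. Apply (4) with $p=w\beta a$, noting that $h(X,Y(X))=\ell+\xi$. We get

$$W_{t+1}-W_t\ge\ell+w(\ell+\xi)-\theta^2w^2/2. \tag{13}$$

This inequality holds for each $x$ separately, so $w$ may depend on $x$.

*Light step.* Let $w$ be the point of $[-\frac12,\frac12]$ nearest to $4\ell$, and let $\Delta$ be the right side of (13). Then

$$|w|\le4|\ell|,\qquad|w-4\ell|=(4|\ell|-\tfrac12)_+\le8\ell^2.$$

Using $\mathbb E\ell=\mathbb E[\ell\xi]=0$ and $s\le\sqrt\theta$, we obtain

$$\begin{aligned}\mathbb E\Delta&=4s^2+\mathbb E[(w-4\ell)(\ell+\xi)]-\tfrac12\theta^2\mathbb Ew^2\\&\ge4s^2-8\|\ell\|_{L^4}^2\|\ell+\xi\|_{L^2}-8\theta^2s^2\ \ge\ s^2\big(4-O(\sqrt\theta)\big).\end{aligned}$$

Put $\eta=|\ell|+|\xi|+\theta^2$, so that $\|\eta\|_{\psi_1}=O(\sqrt\theta)$. From $|\Delta|\le|\ell|+|w|\eta$ we get both $|\Delta|\le|\ell|(1+4\eta)$ and $|\Delta|\le2\eta$. Hence $\Delta^2e^{|\Delta|}\le\ell^2e^{10\eta}$. By (11),

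$$\mathbb E\big[\Delta^2e^{|\Delta|}\big]\le s^2+\|\ell\|_{L^4}^2\,\|e^{10\eta}-1\|_{L^2}\le s^2\big(1+O(\sqrt\theta)\big).$$

Consequently $Z_{t+1}/Z_t\le\mathbb Ee^{-\Delta}\le1-s^2\big(\frac72-O(\sqrt\theta)\big)\le1$ for small $\theta$.

*Heavy step.* In (13) take $w=0$ where $\ell\ge0$, and $w=-1$ elsewhere. Then $W_{t+1}-W_t\ge\ell_+-|\xi|-\theta^2$. Since $s>\sqrt\theta$, Fact 1 gives $\mathbb P(\ell\ge\sqrt\theta/6)\ge1/5$. Using (11),

$$\frac{Z_{t+1}}{Z_t}\le\mathbb Ee^{-\ell_+}+\mathbb E\big(e^{|\xi|+\theta^2}-1\big)\le1-\frac15\big(1-e^{-\sqrt\theta/6}\big)+O(\theta).$$

The right side is $1-\sqrt\theta/30+O(\theta)$, which is at most $e^{-\theta}$ for small $\theta$.

It remains to fix $\theta$ small enough for all three cases. ∎

**Proof of Theorem 1.** We first ignore the early stopping rule. Let $\delta=\varepsilon/(2V)$ and $A=(1-\delta)x_*+\delta Q_x$. By convexity and (3), $F(x,y_*)\le F_*+\varepsilon/2$ for all $x\in A$.

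For a function $\phi$ on $Q$, let $[\phi]$ be the average of $\phi(x,y_*)$ over $x\in A$. Define

$$\Phi_t=\ln\frac{Z_t}{\operatorname{vol}A}+[U_t].$$

Since $Z_t\ge\int_Ae^{-U_t(x,y_*)}dx$, Jensen's inequality gives $\Phi_t\ge0$. Since $W_0\ge0$,

$$\Phi_0\le d\ln\frac1\delta+\frac{R^2}{2\sigma^2}\le2D.$$

Let $\tau$ be the first $t$ for which $z_t$ is an $\varepsilon$-solution. If $t<\tau$, the subgradient inequality gives

$$h(x,y_*)\le\beta\big(F(x,y_*)-F(z_t)\big)\le-\beta\varepsilon/2\qquad(x\in A). \tag{14}$$

Together with Statement 2, this yields

$$\Phi_{t+1}-\Phi_t\le\begin{cases}\frac\rho{1-\rho}[r]+\rho^2&\text{after an ordinary step},\\ -[r]-\beta\varepsilon/4&\text{after a light step},\\ -[r]-\theta&\text{after a heavy step}.\end{cases}$$

The function $r$ is fixed before the coin is tossed, so the terms $[r]$ cancel in expectation. Also $\theta\ge\beta\varepsilon=16\rho$. Hence, for $t<\tau$,

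$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\text{past}]\le\rho^2-\rho\beta\varepsilon/4=-3\rho^2\le-2\rho^2. \tag{15}$$

Summing over $t$ and using $\Phi_t\ge0$, we get $2\rho^2\,\mathbb E\min\{\tau,N\}\le2D$. Therefore $\mathbb P(\tau\ge N)\le D/(\rho^2N)\le1/40$.

The number of calls of the $x$-oracle has mean $\rho N$. By Markov's inequality, the early stopping rule applies with probability at most $1/40$. So the algorithm succeeds with probability at least $0.95$.

Finally, (6) gives $1/\rho=(16/\theta)\max\{\sqrt{K/D},1\}$. Thus $N=O(D+K)$ and $40\rho N=O(D+\sqrt{DK})$. ∎

**Proof of Theorem 2.** The point $x_t$ is interior to $Q_x$. Choose $\varrho>0$ such that the Euclidean ball of radius $2\varrho$ about $x_t$ lies in $Q_x$. By (3), on the concentric ball of radius $\varrho$ all subgradients of $F(\cdot,y_t)$ have Euclidean norm at most $G=V/\varrho$.

Take $0<\nu\le\alpha\le\varrho/(2\sqrt d)$, and draw $\tilde x$ uniformly from $x_t+[-\alpha,\alpha]^d$, independently of the coin. Call the $y$-oracle at $z_t$ and at $\tilde z=(\tilde x,y_t)$, and use $a=g_y(\tilde z)$. When step 4 requires $b$, make $d$ further calls of the $y$-oracle and set

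$$b_i=\frac{F(\tilde x+\nu e_i,y_t)-F(\tilde x,y_t)}\nu,\qquad i=1,\dots,d.$$

Almost surely $F(\cdot,y_t)$ is differentiable at $\tilde x$, and then its gradient there equals $g_x(\tilde z)$. Fix all coordinates of $\tilde x-x_t$ except the $i$-th, denoted $u$, and let $\phi(u)=F(\tilde x,y_t)$. Convexity gives, for almost every $u$,

$$0\le b_i-\phi'(u)\le\phi'(u+\nu)-\phi'(u).$$

The integral of the right side over $[-\alpha,\alpha]$ is at most $2G\nu$. Hence $\mathbb E\|b-g_x(\tilde z)\|_2\le dG\nu/\alpha$. Put

$$\zeta=2G\alpha\sqrt d+\|b-g_x(\tilde z)\|_2\operatorname{diam}Q_x.$$

Choose first $\alpha$ and then $\nu$ so small that the bound above gives $\mathbb E[\zeta\mid\text{past}]\le\varepsilon/24$.

Now use the subgradient inequality at $\tilde z$. Both $|F(\tilde z)-F(z_t)|$ and $|\langle g_x(\tilde z),\tilde x-x_t\rangle|$ are at most $G\alpha\sqrt d$. So, for $t<\tau$, inequality (14) becomes

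$$h(x,y_*)\le-\beta\varepsilon/2+\beta\zeta\qquad(x\in A).$$

Statement 2 holds for any $b$, and the terms $[r]$ still cancel conditionally on $\tilde x$. Both maxima in step 4 are nondecreasing and $\frac32$-Lipschitz in $h$. Hence the bound $-3\rho^2$ in (15) increases by at most $\rho\cdot\frac32\beta\cdot\varepsilon/24=\rho^2$, and the bound $-2\rho^2$ remains valid.

The rest of the proof of Theorem 1 is unchanged. The number of calls is at most $2N+40d\rho N$. ∎

**Proof of Statement 3.** By averaging over the internal randomness, we may assume that the method is deterministic. We may also assume that it is defined on all sequences of answers and always makes exactly $T$ queries, at most $T'$ of them full. Let $\Pi$ be the transcript, and let $\hat B=\mathbb E[B\mid\Pi]$ have rows $\hat b_i$. We bound $\mathbb E\|\hat B\|_F^2$ from both sides.

*Step 1: the rows are independent given $\Pi$.* We argue by induction on the number of queries. Suppose that, given the past, the rows are independent with laws $\mu_j$. The next query $(u,w)$ is then fixed. Put $\xi_j=\langle b_j,u\rangle+w_j$.

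The answer is equivalent to an index $i$ together with a datum $\eta$, equal to $\xi_i$ for a partial query and to $b_i$ for a full one. The index equals $i$ exactly when $\xi_j<\xi_i$ for $j<i$ and $\xi_j\le\xi_i$ for $j>i$. These conditions involve $b_i$ only through $\eta$, and each involves just one other row.

By Fubini's theorem, the law of the rows given $(i,\eta)$ is the product of $\mu_i(\cdot\mid\eta)$ and the laws $\mu_j$, $j\ne i$, each conditioned on its own inequality. This completes the induction.

*Step 2: success requires $\hat B$ to be large.* By Step 1, $\mathbb E\langle\hat b_i,\hat b_j\rangle=\mathbb E\langle b_i,b_j\rangle=0$ for $i\ne j$. Put $J=-\sqrt k\,\langle\bar b,\hat u\rangle$. Since $\hat u$ is a function of $\Pi$,

$$\mathbb EJ\le\frac1{\sqrt k}\,\mathbb E\Big\|\sum_i\hat b_i\Big\|_2\le\Big(\frac1k\,\mathbb E\|\hat B\|_F^2\Big)^{1/2}.$$

The vector $\sqrt k\,\bar b$ is standard Gaussian. Its Euclidean norm $\Gamma$ satisfies $\mathbb E\Gamma^2=m$ and, by comparison with the $\ell_1$-norm, $\mathbb E\Gamma\ge\sqrt{2m/\pi}$. We have $J\ge\Gamma-\sqrt m/20$ when (8) holds, and $J\ge-\Gamma$ always. By the Cauchy–Schwarz inequality,

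$$\mathbb EJ\ge\Big(\sqrt{2/\pi}-\frac1{20}-2\sqrt{0.1}\Big)\sqrt m\ge\frac{\sqrt m}9.$$

Therefore $\mathbb E\|\hat B\|_F^2\ge mk/81$. In particular, $T\ge1$.

*Step 3: few queries keep $\hat B$ small.* Let $E(\Pi)=\hat B/\|\hat B\|_F$, with $E(\Pi)=0$ if $\hat B=0$. Regard $E$ as a Borel function of norm at most $1$ defined on all transcripts. By Jensen's inequality,

$$\mathbb E\|\hat B\|_F^2\le\mathbb E\langle B,E(\Pi)\rangle^2.$$

Fix a string $\iota\in\{1,\dots,k\}^T$. Consider the fictitious run in which query $t$ is answered as if $\iota_t$ were the maximizing index, and let $\Pi_\iota$ be its transcript. This run, followed by the measurement $\langle B,E(\Pi_\iota)\rangle$, makes at most $q=T+mT'+1$ adaptively chosen linear measurements of $B$.

Orthonormalize the measurement directions successively, skipping dependent ones. By rotation invariance, each new coordinate of $B$ is standard Gaussian given the earlier ones. The last measurement is a combination of these coordinates with a coefficient vector of norm at most $1$. So its square is stochastically dominated by a $\chi_q^2$ variable, and

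$$\mathbb E\exp\big(\langle B,E(\Pi_\iota)\rangle^2/4\big)\le2^{q/2}.$$

The true transcript equals $\Pi_\iota$ for one of the $k^T$ strings. Summing over the strings and applying Jensen's inequality, we get

$$\mathbb E\langle B,E(\Pi)\rangle^2\le4\ln\big(k^T2^{q/2}\big)\le4T\ln(2k)+2mT',$$

where we used $q\le2T+mT'$. Comparing with Step 2 proves the statement. ∎

**Proof of Theorem 3.** The operator norm of a standard Gaussian $k\times m$ matrix satisfies $\mathbb P(\|B\|_{\rm op}>\sqrt k+\sqrt m+t)\le e^{-t^2/2}$ [18]. Taking $t=3$, we see that the event

$$\mathcal E=\big\{\|B\|_{\rm op}\le5\sqrt{\max\{k,m\}}\big\}$$

has probability at least $0.98$.

Let $\Lambda\ge5\sqrt{\max\{k,m\}}$ and $\gamma=20\varepsilon\sqrt{k/m}$. On $\mathcal E$, all rows have norm at most $\Lambda$, and the minimum of $H_B$ over $\|u\|_2\le1$, $\|w\|_2\le\Lambda$ equals $-\|\bar b\|_2$. It is attained at $u=-\bar b/\|\bar b\|_2$, $w=-Bu$. Since $H_B(u,w)\ge\langle\bar b,u\rangle$, every $\varepsilon$-minimizer of $\gamma H_B$ on this set satisfies (8).

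Below, the oracles use the gradient of the maximizing piece with the least index. We cut the method off at its budgets for every $B$. If the constructed problem is admissible on $\mathcal E$, then (8) holds with probability at least $0.95\cdot0.98>0.9$, and Statement 3 applies.

*Inequality (9).* Take $m=d$ and $k=k_1$. Let $Q_x,Q_y$ be the balls of radius $R$, and put

$$F(x,y)=\gamma H_B\Big(\frac xR,\ \frac M\gamma(y_1,\dots,y_k)\Big),\qquad\Lambda=\frac{MR}\gamma=\frac1{20}\sqrt{\frac{dK}k}.$$

From $k\le c\sqrt{dK}$ and $K\ge d$ we get $dK/k\ge\max\{k/c^2,\,d/c\}$. Hence $\Lambda\ge5\sqrt{\max\{k,d\}}$.

We have $\|g_y\|_2=M\|e_i-\frac1k\mathbf 1\|_2\le M$, and on $\mathcal E$ also $\|g_x\|_2\le\gamma\Lambda/R=M$. So the problem is admissible on $\mathcal E$. A call of the $y$-oracle is simulated by a partial query, and a call of the $x$-oracle by a full one. Statement 3 gives (9).

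*Inequality (10).* Take $m=\lfloor n/2\rfloor$ and $k=k_2\le m$. Let $Q_y$ consist of the vectors $(y',y'',0)$ with $y'\in\mathbb R^m$, $y''\in\mathbb R^k$ and $\|y'\|_2,\|y''\|_2\le R/2$. Put

$$F(x,y)=\gamma H_B\Big(\frac{2y'}R,\ \frac M{2\gamma}y''\Big),\qquad\Lambda=\frac{MR}{4\gamma}=\frac1{80}\sqrt{\frac{mK}k}\ge5\sqrt m.$$

Here $g_x=0$, and on $\mathcal E$ both parts of $g_y$ have norm at most $M/2$. Now a call of the $x$-oracle is simulated by a partial query, and a call of the $y$-oracle by a full one. Statement 3 gives (10). ∎

**Proof of Corollary 1.** Letting $n\to\infty$ in (9) and (10) shows that (2) is necessary. Conversely, (2) implies $N_y\gtrsim K$ together with at least one of $N_x\gtrsim\sqrt{dK}$ and $N_y\gtrsim d\sqrt{dK}$. Since $d\le\sqrt{dK}\le K$, Theorem 1 applies in the first case and Theorem 2 in the second. Minimizing $c_xN_x+c_yN_y$ subject to (2) gives the optimal cost. ∎

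**Proof of Corollary 2.** Strong convexity gives $\operatorname{diam}Q_y\le2M/\mu$ and $F(z)-F_*\ge\frac\mu2\|y-y_*\|_2^2$. In particular, every point of $Q$ is a $V'$-solution for $V'=V+2M^2/\mu$.

Let $\varepsilon_j=2^{-j}V'$ for $j=1,\dots,j_*$, where $j_*=\lceil\log_2(V'/\varepsilon)\rceil$. Given a $2\varepsilon_j$-solution $(\hat x,\hat y)$, apply Theorem 1 or 2 with accuracy $\varepsilon_j$, with $V'$ in place of $V$, and with

$$\omega(y)=\tfrac12\|y-\hat y\|_2^2,\qquad R^2=4\varepsilon_j/\mu.$$

Repeat each stage $O(\log(2j_*))$ times and keep the best point, so that all stages succeed with probability at least $0.95$. Stage $j$ has parameter $K_j=4M^2/(\mu\varepsilon_j)$. Summing over $j$ gives the upper bounds.

For the lower bounds, take the problems of Theorem 3 with Lipschitz constant $M/2$, radius $R=\sqrt{2\varepsilon/\mu}$ and accuracy $2\varepsilon$. Their parameter is $K=M^2/(8\mu\varepsilon)$, and their variation in $x$ is at most $MR\le V$.

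Add the known term $\frac\mu2\|y\|_2^2$, which lies in $[0,\varepsilon]$ on $Q_y$. The subgradients in $y$ then have norm at most $M/2+\mu R\le M$, because $K\ge1$. An $\varepsilon$-solution of the new problem is a $2\varepsilon$-solution of the original one, so (9) and (10) apply. ∎
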